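\documentclass[preprint,1p]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newcommand*{\QEDE}{\hfill\ensuremath{\square}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}_p}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\hO}{\hat{\mathbf{\Omega}}}
\newcommand{\hS}{\hat{\mathbf{\Sigma}}}

\begin{document}
\begin{frontmatter}

\title{Ridge Estimation of Inverse Covariance Matrices without Matrix Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main result of van Wieringen and Peeters on the targeted ridge estimator of a precision matrix: its closed form, its positive definiteness, and its limits under a vanishing and a diverging penalty. After recalling the existing arguments, we derive all of these from one linear identity. Substituting the identity into the penalized log-likelihood identifies the maximizer. Taking a trace gives a single inequality that yields both limits, with explicit error bounds. The proof uses no matrix derivatives, no convex analysis, no eigenvalue perturbation theory, and no continuity of the matrix square root. The sample covariance matrix and the target may be singular and need not commute. Consistency is then deduced from the same inequality.
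\end{abstract}

\begin{keyword}
$\ell_2$-penalization \sep multivariate normal \sep precision matrix \sep trace inequality
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{Intro}
Let $\mathbf{Y}_1,\ldots,\mathbf{Y}_n$ be independent $\mathcal{N}_p(\mathbf{0},\bSig)$ vectors, with $\bSig$ positive definite (p.d.), and put $\bS=n^{-1}\sum_i\mathbf{Y}_i\mathbf{Y}_i^{\mathrm{T}}$. For $p>n$ the matrix $\bS$ is only nonnegative definite (n.d.), and the likelihood has no maximum. Van Wieringen and Peeters \cite{vWP} therefore estimate $\bSig^{-1}$ by maximizing
\begin{equation}\label{Objective}
\mathcal{L}_\lambda(\bO)=\ln|\bO|-\tr(\bS\bO)-\frac{\lambda}{2}\|\bO-\bT\|_F^2
\end{equation}
over the p.d.\ matrices $\bO$. Here $\bT$ is a target matrix, $\lambda>0$, and $\|\cdot\|_F$ is the Frobenius norm. Throughout, p.d.\ and n.d.\ matrices are real, symmetric and $p\times p$.

Their main result \cite[Lemma 1 and Proposition 1]{vWP} concerns
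\begin{equation}\label{Estimator}
\hS(\lambda)=\Big[\lambda\bI+\frac14(\bS-\lambda\bT)^2\Big]^{1/2}+\frac12(\bS-\lambda\bT),
\qquad \hO(\lambda)=\hS(\lambda)^{-1}.
\end{equation}
It says that, for p.d.\ $\bT$, the matrix $\hO(\lambda)$ is p.d., maximizes (\ref{Objective}), tends to $\bS^{-1}$ (if this exists) as $\lambda\to0^+$, and tends to $\bT$ as $\lambda\to\infty$. The case $\bT=\mathbf{0}$ of the formula is in \cite{WT}; see also \cite{PGR}. The targeted estimator also appears in \cite{ROPE}, and it has been extended to several data classes \cite{Fused} and to entrywise penalties \cite{General}.

Our aim is a simpler proof of this result. Section \ref{Archetype} recalls the two existing types of argument. Section \ref{Alt} gives the alternative, which covers every n.d.\ target and also leads to the consistency statements of \cite{vWP}. Section \ref{Compare} compares the arguments, and Section \ref{Discuss} closes with a discussion.

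\section{Archetypal Proofs}\label{Archetype}
Both archetypes differentiate (\ref{Objective}) and then solve the equation $\bO^{-1}-\lambda\bO=\bS-\lambda\bT$. Strict concavity of (\ref{Objective}) is what makes the solution the unique maximizer.

The first archetype is the proof in \cite{vWP}. It turns the equation into a matrix quadratic, symmetrizes, and extracts a square root. For $\lambda\to\infty$ it applies a congruence by $\bT^{1/2}$, completes a second square, and appeals to Weyl's eigenvalue inequality.

The second archetype is the simplest we know of. It diagonalizes $\bS-\lambda\bT$ and solves $p$ scalar quadratics, as is usual for the proximal map of the log-determinant; see \cite[Section 6.5]{ADMM}, \cite[Proposition 2.3]{YST} and \cite{WT,PGR}. The limits then follow from the continuity of the matrix square root on the n.d.\ cone. For $\lambda\to0^+$ one applies this to (\ref{Estimator}). For $\lambda\to\infty$ one first rescales the inversion-free formula of \cite[Remark 5]{vWP} to
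\[
\hO(\lambda)=\Big[\lambda^{-1}\bI+\frac14(\bT-\lambda^{-1}\bS)^2\Big]^{1/2}+\frac12(\bT-\lambda^{-1}\bS).
\]
General limit theorems for proximal maps \cite{BC} may be used instead. This route is brief, but it rests on three facts from matrix analysis: the gradient of the log-determinant, its concavity, and the continuity of the square root. None of them is needed below.

\section{An Alternative Proof}\label{Alt}
We treat a general target (Section \ref{TypeI}), the null target (Section \ref{TypeII}), and consistency (Section \ref{Consistency}). The names Type I and Type II are those of \cite{vWP}. Complete proofs are in \ref{Proofs}. We often omit the argument $\lambda$.

\subsection{Type I}\label{TypeI}
The following lemma and proposition together contain the main result of \cite{vWP}.

\begin{lemma}[The ridge precision estimator]\label{Main}
Let $\bS$ and $\bT$ be n.d.\ and let $\lambda>0$. Then $\hS$ is p.d., so that $\hO$ exists and is p.d., and
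\begin{equation}\label{Identity}
\hS-\bS=\lambda(\hO-\bT).
\end{equation}
Moreover, $\hO$ is the unique maximizer of (\ref{Objective}) over the p.d.\ matrices.
\end{lemma}

\begin{proposition}[Both limits]\label{Limits}
Under the same assumptions,
\begin{equation}\label{Bound}
\frac1\lambda\|\hS-\bS\|_F^2=\lambda\|\hO-\bT\|_F^2\le p+\tr(\bS\bT).
\end{equation}
Consequently:
\begin{enumerate}[i.]
\item as $\lambda\to0^+$, $\hS\to\bS$, and $\hO\to\bS^{-1}$ if $\bS$ is invertible;
\item as $\lambda\to\infty$, $\hO\to\bT$, and $\hS\to\bT^{-1}$ if $\bT$ is invertible.
\end{enumerate}
\end{proposition}

The idea is as follows. Up to a constant, (\ref{Objective}) depends on the pair $(\bS,\bT)$ only through $\bS-\lambda\bT$. By (\ref{Identity}) we may thus replace this pair by $(\hS,\hO)$. After the replacement there is no trade-off left, since the likelihood is largest and the penalty is smallest at the same matrix $\hO$. For the limits, both expressions on the left in (\ref{Bound}) equal $\tr[(\hS-\bS)(\hO-\bT)]$. Of the four terms of this product, two do not depend on $\lambda$ and the other two are nonpositive.

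\begin{remark}
Identity (\ref{Identity}) is known. It is equation (8) of \cite{vWP}, where it serves to compute moments, and it is a form of the matrix splitting in \cite[Lemma 2.1]{WST}. We prove it afresh. Reducing a Gaussian likelihood to the scalar function $\ln x-x$ is classical; cf.\ \cite[Section 3.2]{Anderson}. Expanding a product of differences and using the signs of the cross terms is familiar from boundedness proofs for interior-point methods; cf.\ \cite[Chapter 2]{Wright}. Our contribution is to combine these into a proof of the whole result. We have not seen (\ref{Bound}) stated for the ridge estimator.
\end{remark}

\begin{remark}
The invertibility condition in (i), which \cite{vWP} also acknowledges, is necessary. If $\bS\bv=\mathbf{0}$ for a unit vector $\bv$, then $\bv^{\mathrm{T}}\hS\bv\to0$, so the largest eigenvalue of $\hO$ diverges.
\end{remark}

\begin{remark}
Equality holds in (\ref{Bound}) for every $\lambda$ when $\bS=\bT=\mathbf{0}$. For a p.d.\ target the convergence in (ii) is faster than (\ref{Bound}) guarantees, and the first-order term comes for free: inserting (ii) in (\ref{Identity}) gives $\lambda(\hO-\bT)\to\bT^{-1}-\bS$.
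\end{remark}

\subsection{Type II}\label{TypeII}
Since singular targets are allowed above, \cite[Corollary 1]{vWP} is just the case $\bT=\mathbf{0}$ and needs no proof of its own.

\begin{corollary}[Null target]
Let $\bS$ be n.d., $\bT=\mathbf{0}$ and $\lambda>0$. The unique maximizer of (\ref{Objective}) is the p.d.\ matrix $\hO=\{[\lambda\bI+\frac14\bS^2]^{1/2}+\frac12\bS\}^{-1}$. It satisfies $\|\hO\|_F^2\le p/\lambda$, and so tends to $\mathbf{0}$ as $\lambda\to\infty$. If $\bS$ is invertible, it tends to $\bS^{-1}$ as $\lambda\to0^+$.
\end{corollary}

\subsection{Consistency}\label{Consistency}
Inequality (\ref{Bound}) holds for every sample, so it also applies to a penalty chosen from the data. Fix $p$, write $\bS_n$ for $\bS$, and let $\hS_n$ and $\hO_n$ be given by (\ref{Estimator}) with a random penalty $\lambda_n\ge0$. We take $n\ge p$, so that $\bS_n$ is almost surely invertible. When $\lambda_n=0$, formula (\ref{Estimator}) gives $\hS_n=\bS_n$.

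\begin{proposition}[Consistency]\label{Cons}
Let $\bT$ be nonrandom and n.d., and let $\lambda_n\to0$ almost surely. Then $\hS_n\to\bSig$ and $\hO_n\to\bSig^{-1}$ almost surely. If $\bT$ is p.d., then also
\[
\mathbb{E}\|\hS_n-\bSig\|_F^2\to0
\qquad\text{and}\qquad
\mathbb{E}\|\hO_n-\bSig^{-1}\|_F^2\to0,
\]
and in particular both estimators are asymptotically unbiased.
\end{proposition}

This contains \cite[Lemma 2 and Proposition 2]{vWP}. No moment condition on $\lambda_n$ is required.

\begin{remark}
Contrary to a comment in \cite[Section 3.4]{vWP}, mean-square convergence does not extend to $\bT=\mathbf{0}$ under these assumptions. Let $U$ be uniform on $(0,1)$, and let $\lambda_n=n^2$ if $U\le1/n$ and $\lambda_n=0$ otherwise. Then $\lambda_n\to0$ almost surely. But for $\bT=\mathbf{0}$ every eigenvalue of $\hS_n$ is at least $\sqrt{\lambda_n}$, so $\mathbb{E}\|\hS_n\|_F^2\ge p\,\mathbb{E}\lambda_n=pn$.
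\end{remark}

\section{Comparing Alternative and Archetypal Proofs}\label{Compare}

\subsection{Prerequisites}
All three arguments use the spectral theorem and the continuity of matrix inversion. Table \ref{Tools} lists what else they need.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
Claim & First archetype & Second archetype & Alternative\\
\hline
Maximizer & gradient, concavity, & gradient, & $\ln x\le x-1$\\
 & matrix quadratic & concavity & \\[3pt]
$\lambda\to0^+$ & continuity of root & continuity of root & trace expansion\\[3pt]
$\lambda\to\infty$ & congruence, & rescaling, & the same expansion\\
 & Weyl's inequality & continuity of root & \\
\hline
\end{tabular}
\caption{Ingredients of the three proofs.}\label{Tools}
\end{table}

The alternative shares its first step, a diagonalization, with the second archetype. For the maximizer the gain is in prerequisites: one scalar inequality replaces the differential and convex theory of the log-determinant. For the limits, one line of algebra replaces two passages to the limit under a matrix square root. It also gives an error bound, which continuity alone does not.

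\subsection{Noncommuting Targets}
The alternative also avoids a gap in the first archetype. Put $\bA=\frac12(\bS-\lambda\bT)$ and $\bR=(\lambda\bI+\bA^2)^{1/2}$, with $\bT$ p.d. The congruence step in the proof of \cite[Proposition 1(iii)]{vWP} uses
\[
\bT^{1/2}\bR\bT^{1/2}=\big[\lambda\bT^2+(\bT^{1/2}\bA\bT^{1/2})^2\big]^{1/2}.
\]
Squaring gives $\bR\bT\bR=\lambda\bT+\bA\bT\bA$. In an orthonormal basis with $\bA=\operatorname{diag}(a_j)$, $\bR=\operatorname{diag}(r_j)$ and $\bT=(t_{jk})$, this reads $t_{jk}(r_jr_k-\lambda-a_ja_k)=0$. As $r_j^2r_k^2-(\lambda+a_ja_k)^2=\lambda(a_j-a_k)^2$, it forces $t_{jk}=0$ whenever $a_j\ne a_k$. The step is therefore valid only if $\bT$ commutes with $\bA$, that is, with $\bS$. The limit itself holds in general, by Proposition \ref{Limits} or by the second archetype.

\section{Discussion}\label{Discuss}
The optimality of the ridge precision estimator and both of its limits follow from identity (\ref{Identity}) by one substitution and one trace expansion. We have not revisited the separate comparisons with other estimators in \cite[Sections 4 and 5]{vWP}.

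The bound (\ref{Bound}) may also be of practical use, since it holds for all $n$ and $p$ and for data-dependent targets. For instance, the diagonal target with $(\bT)_{jj}=1/(\bS)_{jj}$ used in \cite{vWP} has $\tr(\bS\bT)=p$. For this target,
\[
\frac1p\|\hS-\bS\|_F^2\le2\lambda
\qquad\text{and}\qquad
\frac1p\|\hO-\bT\|_F^2\le\frac2\lambda,
\]
whatever the data. Such bounds could guide the choice of endpoints for a cross-validation grid.

\appendix
\section{Proofs}\label{Proofs}
The first two proofs make up the entire proof of the main result.

\bigskip\noindent
\textsc{Proof of Lemma \ref{Main}.}
Put $\bA=\frac12(\bS-\lambda\bT)$ and $\bR=(\lambda\bI+\bA^2)^{1/2}$. In an orthonormal eigenbasis of $\bA$, with eigenvalues $a_j$, the matrices $\bR\pm\bA$ are diagonal with entries $(\lambda+a_j^2)^{1/2}\pm a_j$. These two numbers are positive and have product $\lambda$. Hence $\hS=\bR+\bA$ is p.d.\ and $\lambda\hO=\bR-\bA$. Subtracting gives $\hS-\lambda\hO=\bS-\lambda\bT$, which is (\ref{Identity}).

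Let $\bO$ be p.d., and let $x_1,\ldots,x_p>0$ be the eigenvalues of $\hS^{1/2}\bO\hS^{1/2}$. Write $\doteq$ for equality up to an additive term that does not depend on $\bO$. Then
\begin{align*}
\mathcal{L}_\lambda(\bO)
&\doteq\ln|\bO|-\tr[(\bS-\lambda\bT)\bO]-\frac\lambda2\|\bO\|_F^2\\
&\doteq\ln|\bO|-\tr(\hS\bO)-\frac\lambda2\|\bO-\hO\|_F^2 &&\text{by (\ref{Identity})}\\
&\doteq\sum_{j=1}^p(\ln x_j-x_j+1)-\frac\lambda2\|\bO-\hO\|_F^2 .
\end{align*}
The last line is zero at $\bO=\hO$, where every $x_j=1$. It is negative elsewhere, because $\ln x\le x-1$. \QEDE

\bigskip\noindent
\textsc{Proof of Proposition \ref{Limits}.}
For n.d.\ $\mathbf{M}$ and $\mathbf{N}$ we have $\tr(\mathbf{MN})=\tr(\mathbf{M}^{1/2}\mathbf{N}\mathbf{M}^{1/2})\ge0$. So (\ref{Identity}) and $\hS\hO=\bI$ give
\begin{align*}
\frac1\lambda\|\hS-\bS\|_F^2=\lambda\|\hO-\bT\|_F^2
&=\tr[(\hS-\bS)(\hO-\bT)]\\
&=p+\tr(\bS\bT)-\tr(\hS\bT)-\tr(\bS\hO)\le p+\tr(\bS\bT).
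\end{align*}
The bound does not depend on $\lambda$. Thus $\hS\to\bS$ as $\lambda\to0^+$ and $\hO\to\bT$ as $\lambda\to\infty$. Taking inverses gives the other two limits. \QEDE

\bigskip
The mean-square part of Proposition \ref{Cons} uses two standard facts on the Wishart distribution \cite[Section 3.2]{Muirhead}. For $n\ge p$,
\begin{equation}\label{Wishart}
(\bS_n)_{jj}\sim(\bSig)_{jj}\,\frac{\chi^2_n}{n},
\qquad
(\bS_n^{-1})_{jj}\sim(\bSig^{-1})_{jj}\,\frac{n}{\chi^2_{n-p+1}} .
\end{equation}

\medskip\noindent
\textsc{Proof of Proposition \ref{Cons}.}
By the strong law of large numbers, $\bS_n\to\bSig$ almost surely. By (\ref{Bound}), and trivially when $\lambda_n=0$,
\[
\|\hS_n-\bS_n\|_F^2\le\lambda_n[p+\tr(\bS_n\bT)]\to0\quad\text{almost surely}.
\]
Hence $\hS_n\to\bSig$ and $\hO_n\to\bSig^{-1}$ almost surely.

Now let $\bT$ be p.d. Take a unit eigenvector $\bv$ of $\hS_n$ with eigenvalue $c$, and put $s=\bv^{\mathrm{T}}\bS_n\bv$ and $t=\bv^{\mathrm{T}}\bT\bv$. Almost surely $c,s,t>0$. Identity (\ref{Identity}), which also holds when $\lambda_n=0$, gives $c-s=\lambda_n(1/c-t)$. Comparing the signs of the two sides shows that $\min(s,1/t)\le c\le\max(s,1/t)$. Therefore, whatever the value of $\lambda_n$,
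\[
c\le\tr(\bS_n)+\tr(\bT^{-1}),
\qquad
1/c\le\tr(\bS_n^{-1})+\tr(\bT).
\]
Both right-hand sides have fourth moments that are bounded over $n\ge p+8$. This follows from (\ref{Wishart}), since $\mathbb{E}(\chi_m^2)^4=\prod_{k=0}^3(m+2k)$ and, for $m>8$, $\mathbb{E}(\chi_m^2)^{-4}=\prod_{k=1}^4(m-2k)^{-1}$. So $\|\hS_n-\bSig\|_F^2$ and $\|\hO_n-\bSig^{-1}\|_F^2$ are bounded in $L^2$ for $n\ge p+8$, and hence uniformly integrable. As they tend to zero almost surely, their expectations tend to zero. Asymptotic unbiasedness follows by Jensen's inequality. \QEDE

\end{document}
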